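\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\rot}{rot}

\begin{document}
\title{Minimax performance of PID for second-order nonlinear systems with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether any feedback can guarantee better noise rejection than the proportional-integral-derivative (PID) controller. The plants are second-order and non-affine, with known bounds on their Jacobians, additive white noise and an exactly measured state. First, for scalar plants with constant reference and disturbance, we find the exact worst-case steady-state error of PID. The formula requires a damping condition on the proportional and derivative gains, and then holds for every stabilizing integral gain. Second, for the same scalar plants and signals, any bounds on mean square error and input variance that some causal controller guarantees are guaranteed, within any tolerance, by a fixed PID controller. Finally, for multivariable plants with symmetric input Jacobian and time-varying signals, an explicit PID controller is exactly minimax optimal among all causal controllers. Here the cost is a weighted sum of the variances of the error, its integral and the input, and the input weight must lie below an explicit threshold.
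\end{abstract}

\section{Introduction}
Most industrial feedback loops use PID control \cite{As}, although the plants are nonlinear and poorly known, and far more elaborate controllers are available. A theory of PID should explain why it works on such plants. It should also say how much performance is lost by using it.

The first question is now well understood for second-order plants. Zhao and Guo \cite{ZG17,ZG22} gave explicit gains that globally regulate every plant with given bounds on its Jacobians, and stochastic versions appear in \cite{ZZG,QZ}. For noise-free plants, exact gain regions were recently found by Zhao \cite{Z26} and by Zhao, Zhu and Guo \cite{ZZG26}. The latter paper shows that a single linear plant decides stability for the whole scalar class. A search algorithm for nearly optimal PID gains on a given plant is developed in \cite{Zhu}.

Our starting point is the work of Zhao and Yuan \cite{ZY}, who let the noise persist at the reference. Scaling the gains with a parameter $\epsilon$, they obtained a mean square error $O(\epsilon^3)$ with a mean square input $O(\epsilon^{-1})$, and noted that this growth of the input obstructs implementation. Their estimates do not give the true worst-case error. Nor do they tell whether a nonlinear or adaptive controller could obtain the same accuracy with less effort.

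For one linear plant the best trade-off is the classical linear quadratic (LQ) curve \cite{HS}. LQ regulators tolerate an uncertain input gain \cite{SA}, and guaranteed-cost and robust $H_2$ methods \cite{CP,Pa} bound the cost under other uncertainties. We show that, in the settings below, the nonlinear uncertainty costs nothing beyond the linear plant singled out in \cite{ZZG26}. The contributions are the following.
\begin{itemize}
\item For scalar plants, constant signals and well damped gains, we compute the worst-case error of PID exactly, up to the stability boundary of the integral gain. The main tool is an identity that expresses stationary second moments through the area elements of the stochastic flow.
\item For scalar plants and constant signals, PID approaches the entire minimax trade-off curve of all causal controllers, including its minimum-effort end. The uncertainty bounds can have any size.
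\item For multivariable plants and time-varying signals, a PID controller and a linear plant form an exact saddle point of a variance cost, provided that the input weight is small enough.
\end{itemize}
Unlike \cite{ZY}, we take the diffusion coefficient to be constant. The lower bounds come from standard LQ theory. What is new are the matching upper bounds over the nonlinear class.

Section 2 formulates the problem and Section 3 states the results. They are proved in Section 4 from four lemmas, whose proofs are in the Appendix. Section 5 lists what remains open.

\section{Problem Formulation}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $|\cdot|_\infty$ for the supremum over $t\ge0$. For a random vector, $\Var\xi=\E|\xi-\E\xi|^2$. For a nonnegative function of time,
\[
\Av\phi=\limsup_{T\to\infty}\frac1T\int_0^T\phi(t)\,\dd t .
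\]
Euler's number is $\ee$. The constant $C$ may change from line to line.

\subsection{The control systems}
Consider
\begin{equation}\label{sys}
\dd x_1=x_2\,\dd t,\qquad \dd x_2=[f(x_1,x_2,u)+d(t)]\,\dd t+g\,\dd B_t,
\end{equation}
where $x_1,x_2,u\in\R^n$, $B$ is a scalar standard Brownian motion, and the initial state is deterministic. Given a reference $r$, put $e=r-x_1$ and $z(t)=\int_0^te(s)\,\dd s$. The PID controller with scalar gains is
\begin{equation}\label{pid}
u=k_iz+k_pe+k_d\dot e .
\end{equation}

An input is \emph{admissible} if it is progressively measurable for a filtration in which $B$ is a Brownian motion, and $\E\int_0^T|u|^2\dd t<\infty$ for all $T$. A \emph{causal controller} is any rule that gives an admissible input for each plant. It may be nonlinear, adaptive or randomized, and it may even know $f$ and $d$. Error and effort are measured by
\[
\mathcal E=\Av\E|e|^2,\qquad \mathcal U=\Av\Var u .
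\]
The mean of $u$ is not charged, since it has to balance an offset of unrestricted size.

\subsection{Assumptions}
The following assumptions hold throughout.

\medskip\noindent\textbf{Assumption 1.} The function $f$ belongs to the class $\mathcal F$ of maps in $C^1(\R^{3n},\R^n)$ for which $\partial f/\partial u$ is symmetric and, everywhere,
\[
\Big\|\frac{\partial f}{\partial x_1}\Big\|\le L_1,\qquad
\Big\|\frac{\partial f}{\partial x_2}\Big\|\le L_2,\qquad
I_n\le\frac{\partial f}{\partial u}\le\bar bI_n .
\]
Here $L_1,L_2>0$ and $1\le\bar b<\infty$.

\medskip\noindent\textbf{Assumption 2.} The vector $g\in\R^n$ is constant with $\sigma:=|g|>0$, the reference $r$ is $C^2$, and $d$ is continuous. Both signals are deterministic.

\medskip
Assumption 1 is the condition on the drift in \cite{ZY}, with the input scaled so that the lower gain bound is one. The class contains the linear plant
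\[
f_*(x_1,x_2,u)=L_1x_1+L_2x_2+u .
\]

\section{The main results}
\subsection{PID parameter design}
We always write
\[
a=k_p-L_1,\qquad c=k_d-L_2,\qquad \Delta=ac-k_i .
\]
The closed loop of $f_*$ has the characteristic polynomial $D(s)=s^3+cs^2+as+k_i$. The optimal controllers below obey the tuning rule
\begin{equation}\label{tune}
k_d=L_2+\sqrt{L_2^2+2k_p},\qquad\text{that is,}\quad c=\sqrt{2a+2L_1+L_2^2}.
\end{equation}

A \emph{coefficient path} is a measurable triple $(A_1,A_2,\theta)(t)$ of $n\times n$ matrices with $\|A_j\|\le L_j$ and $I_n\le\theta=\theta^\top\le\bar bI_n$. The variational equation of the closed loop has the form
\begin{equation}\label{var}
\dot Y_0=Y_1,\qquad \dot Y_1=Y_2,\qquad \dot Y_2=A_1Y_1+A_2Y_2-\theta KY,
\end{equation}
where $KY=k_iY_0+k_pY_1+k_dY_2$. We call the gains \emph{contracting} if (\ref{var}) is exponentially stable, uniformly over coefficient paths. By \cite{ZG22} or \cite[Lemma 2]{ZY}, positive gains are contracting if
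\begin{equation}\label{omega}
\min\{k_p^2-2k_ik_d,\ k_d^2-k_p\}>(L_1+L_2)(k_p+k_d).
\end{equation}

\subsection{Exact tracking error}
\begin{theorem}\label{th1}
Let $n=1$, let $r$ and $d$ be constant, and suppose that
\begin{equation}\label{damp}
a>0,\qquad c\ge2\sqrt{k_p+L_1},\qquad 0<k_i<ac .
\end{equation}
For every $f\in\mathcal F$, the closed loop (\ref{sys})--(\ref{pid}) has a unique stationary law $\pi$. It satisfies $\E_\pi e=0$, and $T^{-1}\int_0^Te^2\dd t\to\E_\pi e^2$ almost surely from every initial state. Moreover,
\begin{equation}\label{exact}
\max_{f\in\mathcal F}\E_\pi e^2=\frac{\sigma^2}{2[(k_p-L_1)(k_d-L_2)-k_i]},\qquad
\max_{f\in\mathcal F}\E_\pi\dot e^2=\frac{a\sigma^2}{2\Delta},
\end{equation}
and both maxima are attained at $f_*$.
\end{theorem}

The range of $k_i$ cannot be enlarged, because $D$ is not Hurwitz outside it. The gains need not be contracting, and the values in (\ref{exact}) do not depend on $\bar b$. For contracting gains we also obtain a tracking estimate of the type in \cite{ZY}, with the best possible coefficient of $\sigma$.

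\begin{corol}\label{cor}
Let $n=1$, and let the gains be contracting and satisfy (\ref{damp}). Suppose that $d\in C^1$ and that $M_0=|\dot r|_\infty+|\ddot r|_\infty+|\dot d|_\infty$ is finite. Then for every $f\in\mathcal F$,
\[
\limsup_{t\to\infty}\big(\E e(t)^2\big)^{1/2}\le\frac{\sigma}{\sqrt{2\Delta}}+CM_0,
\]
where $C$ depends only on the gains, $L_1$, $L_2$ and $\bar b$.
\end{corol}

For example, (\ref{omega}) and (\ref{damp}) both hold if $k_p=k_d$ is large and $0<k_i\le k_p/3$.

\subsection{Tracking error versus control effort}
For $a\ge L_1$, take $k_p=a+L_1$, define $k_d$ and $c$ by (\ref{tune}), and set
\[
\mathcal E_*(a)=\frac{\sigma^2}{2ac},\qquad \mathcal U_*(a)=\frac{\sigma^2(k_p^2+ak_d^2)}{2ac}.
\]

\begin{theorem}\label{th2}
Let $n=1$, and let $r$ and $d$ be constant.

(i) For each $a\ge L_1$ there are $k_0,C>0$, depending only on $a,L_1,L_2,\bar b$, with the following property. The PID controller with the above $k_p,k_d$ and any $0<k_i\le k_0$ gives
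\[
\mathcal E\le\mathcal E_*(a)+C\sigma^2k_i,\qquad \mathcal U\le\mathcal U_*(a)+C\sigma^2k_i
\]
for every $f\in\mathcal F$ and every initial state.

(ii) For the plant $f_*$ and any admissible input with finite $\mathcal E$ and $\mathcal U$, there is $a\ge L_1$ such that $\mathcal E\ge\mathcal E_*(a)$ and $\mathcal U\ge\mathcal U_*(a)$.

Consequently, if some causal controller guarantees finite bounds $\mathcal E\le E_0$ and $\mathcal U\le U_0$ on $\mathcal F$, then for every $\delta>0$ a fixed PID controller guarantees $\mathcal E\le E_0+\delta$ and $\mathcal U\le U_0+\delta$ on $\mathcal F$.
\end{theorem}

\begin{remark}
As $a\to\infty$, we have $\mathcal E_*\mathcal U_*^3\to27\sigma^8/64$. So no controller can guarantee an error $o(\epsilon^3)$ with effort $O(\epsilon^{-1})$, and the orders found in \cite{ZY} are a limit of feedback itself. Theorem \ref{th2} approaches the curve as $k_i\downarrow0$. One cannot set $k_i=0$, since the offset of $f$ would then make the worst-case error infinite.
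\end{remark}

\subsection{Exact optimality for multivariable systems}
When the accumulated error is also penalized, a PID controller with a positive integral gain can be exactly optimal. For $\lambda,\rho>0$ define
\[
J(f,u)=\Av\big(\Var e+\lambda\Var z+\rho\Var u\big).
\]

\begin{theorem}\label{th3}
Let $n\ge1$, and suppose that $\epsilon=\rho^{1/4}$ satisfies
\begin{equation}\label{small}
\epsilon\sqrt\lambda\le\tfrac1{10},\qquad \bar b\,(\epsilon^2L_1+\epsilon L_2)\le\tfrac1{40}.
\end{equation}
Let $u_{\rm PID}$ be the controller (\ref{pid}) in which $k_i=\sqrt{\lambda/\rho}$ and $(a,c)$ is the positive solution of (\ref{tune}) and $a^2=\rho^{-1}+L_1^2+2ck_i$. Then, for all $r$ and $d$ as in Assumption 2, all initial states, all $f\in\mathcal F$ and all admissible $u$,
\begin{equation}\label{saddle}
J(f,u_{\rm PID})\le\rho\sigma^2k_d\le J(f_*,u).
\end{equation}
Thus $u_{\rm PID}$ minimizes $\sup_{f\in\mathcal F}J$ over all causal controllers. If $r$ and $d$ are constant, the same holds with $\E|e|^2$ in place of $\Var e$.
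\end{theorem}

\begin{remark}
The pair $(a,c)$ exists and is unique: the function $c^2-2(\rho^{-1}+L_1^2+2ck_i)^{1/2}-2L_1-L_2^2$ of $c\ge0$ is convex, negative at zero and unbounded above. For any $\lambda$ and any uncertainty bounds, (\ref{small}) holds for all small $\rho$. For time-varying signals, $J$ measures the fluctuation caused by the noise and does not include the bias $\E e(t)$.
\end{remark}

\section{Proofs of the main results}
Put $X=(z,x,v)=(z,e,\dot e)$. The closed loop is
\begin{equation}\label{cl}
\dd z=x\,\dd t,\qquad \dd x=v\,\dd t,\qquad \dd v=-F(t,X)\,\dd t-g\,\dd B_t,
\end{equation}
where $F=f(r-x,\dot r-v,KX)+d-\ddot r$. Its generator is denoted by $\LL$. The partial derivatives of $F$ are
\begin{equation}\label{der}
F_z=k_i\theta,\qquad F_x=k_p\theta-A_1,\qquad F_v=k_d\theta-A_2,
\end{equation}
with $A_j=\partial f/\partial x_j$ and $\theta=\partial f/\partial u$. We use the notation (\ref{der}) for arbitrary coefficient paths as well. The first two lemmas collect standard facts.

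\begin{lemma}\label{lq}
Let $a>0$ and $k_i\ge0$. Assume (\ref{tune}) and $q:=a^2-L_1^2-2ck_i>0$. Set $W(X)=X^\top(P\otimes I_n)X$, where
\[
P=\begin{bmatrix}k_ia&k_ic&k_i\\k_ic&ac-L_1L_2-k_i&k_p\\k_i&k_p&k_d\end{bmatrix}.
\]
Along $\dot z=x$, $\dot x=v$, $\dot v=L_1x+L_2v-u$, we have
\begin{equation}\label{ric}
\dot W=|u-KX|^2-|u|^2-k_i^2|z|^2-q|x|^2 .
\end{equation}
For (\ref{sys}) with $f=f_*$, every admissible input satisfies
\[
\Av(k_i^2\Var z+q\Var e+\Var u)\ge\sigma^2k_d .
\]
\end{lemma}

\begin{lemma}\label{con}
Let $f\in\mathcal F$.

(i) Let $Y(s,t)$, $t\ge s$, solve (\ref{var}) along the solution of (\ref{cl}), with $Y(s,s)=(0,0,g)$. For any constant matrix $H$,
\[
\Var(HX(t))\le\E\int_0^t|HY(s,t)|^2\dd s .
\]

(ii) Suppose that the gains are contracting and $r,d$ are constant. Then there is a stationary law $\pi$ with all moments finite and $\E_\pi x=0$, and the moments of $X(t)$ converge to those of $\pi$. These moments are continuous under uniform convergence of $f$ in $\mathcal F$.
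\end{lemma}

The next lemma is the key to the scalar results. For $n=1$ and constants $\ell_1,\ell_3$, consider
\begin{equation}\label{adj}
\dot p_1=\ell_1-F_xp_2+F_zp_3,\quad \dot p_2=p_1-F_vp_2,\quad \dot p_3=\ell_3+p_2-F_vp_3 .
\end{equation}

\begin{lemma}\label{area}
Let $n=1$, and let $F(X)$ be any smooth function whose derivatives of every positive order are bounded. Suppose that (\ref{cl}) has a stationary solution whose law $\pi$ has all moments finite. Suppose also that (\ref{adj}) with $\ell_1=\ell_3=0$ is exponentially stable, uniformly over the continuous paths in $\R^3$ along which $\nabla F$ is evaluated. Then
\begin{equation}\label{id}
\E_\pi(\ell_1x^2+\ell_3v^2)=\frac{\sigma^2}2\lim_{T\to\infty}\frac1T\,\E\int_0^Tp_3(t)\,\dd t ,
\end{equation}
where $p$ solves (\ref{adj}) with $p(0)=0$ and with coefficients evaluated along the reversed stationary path $X(T-t)$.
\end{lemma}

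The idea is that $\E_\pi x^2$ is the mean growth rate of the area $\int x\,\dd z$, and (\ref{adj}) is the adjoint of the equation for area elements. Such compound equations are classical in stability theory \cite{Mu}. Stochastic area rates of planar diffusions have been studied through stream functions in \cite{TN}.

We use (\ref{id}) together with
\begin{equation}\label{key}
\frac{\dd}{\dd t}(p_1+ap_3)=\ell_1+a\ell_3-(F_x-a)p_2-(aF_v-F_z)p_3 .
\end{equation}
Sharp bounds follow as soon as $p_2,p_3\ge0$. Under (\ref{damp}) this is easy to show. The gains (\ref{tune}) need not satisfy (\ref{damp}), and for them we need the following lemma.

\begin{lemma}\label{pos}
Let $n=1$, $k_p\ge2L_1$ and $k_d\ge L_2+\sqrt{L_2^2+2k_p}$. Consider
\begin{equation}\label{pl}
\dot p_1=\ell-F_xp_2,\qquad \dot p_2=p_1-F_vp_2 .
\end{equation}
For $\ell=0$ this system is exponentially stable, uniformly over coefficient paths. For $\ell=1$ and $p(0)=0$, we have $p_2\ge0$ for every coefficient path.
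\end{lemma}

\noindent\textbf{Proof of Theorem \ref{th1}.}

\emph{Step 1. An a priori bound.} Put $\mu=c/2$. By (\ref{damp}), $ak_d>k_i$ and $\mu k_d>k_p$. Hence (\ref{der}) and $\theta\ge1$ give
\begin{equation}\label{G}
F_z\ge k_i,\qquad F_x\ge a,\qquad aF_v-F_z\ge\Delta,\qquad \mu F_v-\mu^2-F_x\ge0 .
\end{equation}
Indeed, the last expression is at least $c^2/4-k_p-L_1$.

Let $F$ be any function that satisfies (\ref{G}) and is smooth as in Lemma \ref{area}. With $y=p_1-\mu p_2$, the first two equations of (\ref{adj}) become
\[
\dot y=\ell_1-\mu y+(\mu F_v-\mu^2-F_x)p_2+F_zp_3,\qquad \dot p_2=y-(F_v-\mu)p_2 .
\]
All off-diagonal coefficients of the system for $(y,p_2,p_3)$ are nonnegative. So the nonnegative orthant is invariant when $\ell_1,\ell_3\ge0$.

For $\ell_1=\ell_3=0$, the function $S=p_1-\delta_1p_2+(a-\delta_2)p_3$ satisfies
\[
\dot S=-\delta_1p_1-(F_x-a+\delta_2-\delta_1F_v)p_2-\big((a-\delta_2)F_v-F_z\big)p_3 .
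\]
Choose $\delta_2>0$ small, and then $\delta_1>0$ small. On the orthant, $S$ is then comparable to $|p|$ and $\dot S\le-\gamma S$ for some $\gamma>0$. The orthant spans $\R^3$, so the stability hypothesis of Lemma \ref{area} holds.

For $\ell_1,\ell_3\ge0$ and $p(0)=0$, integrating (\ref{key}) gives $\Delta\int_0^Tp_3\,\dd t\le(\ell_1+a\ell_3)T$. Therefore every stationary law with all moments finite satisfies
\begin{equation}\label{apr}
\E_\pi x^2\le\frac{\sigma^2}{2\Delta},\qquad \E_\pi v^2\le\frac{a\sigma^2}{2\Delta}.
\end{equation}
Also $\LL(zv-x^2/2)=-zF$, so $\E_\pi zF=0$. Since $F_z\ge k_i$, this gives
\begin{equation}\label{zb}
\E_\pi z^2\le C(|F(0)|^2+\sigma^2),
\end{equation}
where $C$ depends only on $k_i,a,\Delta$ and the Lipschitz constant of $F$.

\emph{Step 2. Existence.} Return to the given $F$. Put $s=v+\mu x$ and $\zeta=x+\mu z$, so that $\dot\zeta=s$ and $\dot x=s-\mu x$. For $R\ge1$, let $F^R$ be the sum of a mollification of $F$ at scale $1/R$ and a smooth function $h_R(s)$. We take $h_R=0$ on $[-R,R]$, $0\le h_R'\le N$, and $h_R'=N$ for $|s|\ge R+1$. The constant $N$ is chosen below. Both operations preserve (\ref{G}).

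With $F^R$ in place of $F$, the drift of $s$ is $-Ns-\kappa\zeta+O(|x|+|s|)$ plus a bounded term, where $k_i/\mu\le\kappa\le\bar bk_i/\mu$. For $N_0,N\ge1$, the function $V=(N\zeta+s)^2/N+s^2+N_0x^2$ therefore satisfies
\begin{align*}
\tfrac12\LL V\le{}&-\frac{k_i}{\mu}\zeta^2-N_0\mu x^2-Ns^2+C|\zeta x|\\
&+C|s|(|\zeta|+N_0|x|+|s|)+C'(1+|X|),
\end{align*}
where $C$ is independent of $N_0,N,R$. Fix $N_0$ large and then $N$ large, independently of $R$, so that the quadratic part is negative definite. For each $k\ge1$ we then have $\LL V^k\le-\gamma_kV^k+C_{k,R}$ with $\gamma_k>0$. The Krylov--Bogoliubov argument gives a stationary law $\pi_R$ with all moments finite.

By (\ref{apr}) and (\ref{zb}), the laws $\pi_R$ have uniformly bounded second moments. The functions $F^R$ have a common Lipschitz constant and converge locally uniformly to $F$. So the corresponding semigroups, applied to a bounded Lipschitz function, converge locally uniformly. Any weak limit $\pi$ of $\pi_R$ is thus stationary for (\ref{cl}). It satisfies (\ref{apr}) and (\ref{zb}) by Fatou's lemma, and $\LL z=x$ gives $\E_\pi x=0$.

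\emph{Step 3. Uniqueness and equality.} By Girsanov's theorem, the transition laws of (\ref{cl}) are equivalent to those for $F=0$, which are nondegenerate Gaussian laws. They are therefore all equivalent to Lebesgue measure. By Doob's theorem \cite[Theorem 4.2.1]{DZ}, $\pi$ is unique, ergodic and equivalent to them. The ergodic theorem holds from $\pi$-almost every state. It then holds from every state, because the law of $X(1)$ is equivalent to $\pi$.

For $f_*$ the stationary law is Gaussian, $F_x=a$ and $aF_v-F_z=\Delta$. Since $p$ is bounded, (\ref{id}) and (\ref{key}) give equality in (\ref{apr}). \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
Fix $t$. The frozen function $F(t,\cdot)$ comes from a plant in $\mathcal F$ with constant signals. Let $\bar X$ be its stationary solution, driven by the same $B$. For $s\le t$,
\[
\sup_X|F(s,X)-F(t,X)|\le CM_0(1+t-s).
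\]
So $X-\bar X$ solves (\ref{var}) with an input of at most this size. Contraction gives $|X(t)-\bar X(t)|\le C\ee^{-\gamma t}|X(0)-\bar X(0)|+CM_0$. By (\ref{apr}) and (\ref{zb}), $\E|\bar X(0)|^2=O(1+t^2)$ and $\E\bar x(t)^2\le\sigma^2/(2\Delta)$. Take $L^2$ norms and let $t\to\infty$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th2}.}
The gains satisfy the hypotheses of Lemma \ref{pos}. In Steps 1--3, $k_i$ is small and all constants depend only on $a,L_1,L_2,\bar b$.

\emph{Step 1. Contraction.} Take a coefficient path on $[0,T]$ and a solution of (\ref{var}) with $|Y(0)|=1$. Solve
\[
-\dot p_1=1-F_xp_2,\qquad-\dot p_2=p_1-F_vp_2,\qquad p(T)=0 .
\]
By Lemma \ref{pos} in reversed time, $|p|\le C$ and $p_2\ge0$. The first equation gives $\int_s^tF_xp_2\ge t-s-C$. Hence $\int_s^t\theta p_2\ge2\gamma(t-s)-C$ for some $\gamma>0$. The variable $\chi=Y_0+p_1Y_1+p_2Y_2$ satisfies
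\[
\dot\chi=-k_i\theta p_2\,(\chi-p_1Y_1-p_2Y_2).
\]
The pair $(Y_1,Y_2)$ solves a planar system with input $-k_i\theta Y_0$. That system is uniformly exponentially stable, since its transition matrices are transposes of those of (\ref{pl}) along reversed paths.

Let $M_1$ and $M_2$ be the maxima on $[0,T]$ of $\ee^{\gamma k_it}|\chi|$ and $\ee^{\gamma k_it}|(Y_1,Y_2)|$. Variation of constants gives
\[
M_1\le C(1+M_2),\qquad M_2\le C+Ck_i(M_1+M_2).
\]
For small $k_i$ it follows that $|Y(t)|\le C\ee^{-\gamma k_it}$. So the gains are contracting, and Lemma \ref{con} gives a stationary law $\pi$ with
\begin{equation}\label{vz}
k_i^2\Var_\pi z\le C\sigma^2k_i .
\end{equation}

\emph{Step 2. The error.} Mollification preserves $\mathcal F$. By Lemma \ref{con}(ii) we may thus assume that $F$ is smooth as in Lemma \ref{area}. Let $\ell_1,\ell_3\in\{0,1\}$, and first delete the term $F_zp_3$ from (\ref{adj}). By Lemma \ref{pos} and $F_v\ge c$, the resulting triangular system is uniformly exponentially stable, and its solution $p^0$ from zero has $p_2^0,p_3^0\ge0$. Identity (\ref{key}) with $F_z=0$ gives
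\[
ac\int_0^Tp_3^0\,\dd t\le(\ell_1+a\ell_3)T+C .
\]
The deleted coefficient is at most $\bar bk_i$. So for small $k_i$ the full system is also uniformly exponentially stable, and $|p-p^0|\le Ck_i$. Lemma \ref{area} yields
\[
\E_\pi x^2\le\frac{\sigma^2}{2ac}+C\sigma^2k_i,\qquad \E_\pi v^2\le\frac{\sigma^2}{2c}+C\sigma^2k_i .
\]

\emph{Step 3. The effort.} By stationarity, $x$, $v$, $zx$ and $xv$ have mean zero, and $\E_\pi zv=-\E_\pi x^2$. Hence
\[
\Var_\pi u=k_i^2\Var_\pi z+(k_p^2-2k_ik_d)\E_\pi x^2+k_d^2\E_\pi v^2 .
\]
Together with (\ref{vz}), Step 2 and the convergence of moments, this proves (i).

\emph{Step 4. The lower bound.} From (\ref{tune}) one computes $(a^2-L_1^2)\mathcal E_*(a)+\mathcal U_*(a)=\sigma^2k_d$. So Lemma \ref{lq} with $k_i=0$ gives
\[
(a^2-L_1^2)\mathcal E+\mathcal U\ge\sigma^2k_d=(a^2-L_1^2)\mathcal E_*(a)+\mathcal U_*(a)
\]
for $a>L_1$, and by continuity for $a=L_1$. Letting $a\to\infty$ shows that $\mathcal E>0$. If $\mathcal E\ge\mathcal E_*(L_1)$, take $a=L_1$. Otherwise take $a$ with $\mathcal E_*(a)=\mathcal E$. In both cases $\mathcal U\ge\mathcal U_*(a)$, which proves (ii). \hfill$\square$

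\medskip\noindent\textbf{Proof of Theorem \ref{th3}.}
The second inequality in (\ref{saddle}) is Lemma \ref{lq} with $q=1/\rho$. We prove the first.

\emph{Step 1. Scaling.} Measure time in units of $\epsilon$. This replaces $(L_1,L_2,\lambda,\rho,\sigma^2)$ by $(\epsilon^2L_1,\epsilon L_2,\epsilon^2\lambda,1,\epsilon^3\sigma^2)$, and the gains by $(\epsilon^3k_i,\epsilon^2k_p,\epsilon k_d)$. It leaves (\ref{saddle}) unchanged. So we may assume $\rho=1$, $k_i=\sqrt\lambda\le1/10$ and $\bar bL\le1/40$, where $L=L_1+L_2$. Then $c^2\le a^2+1.05\le2.06+0.2c$, and we get
\[
1\le a\le1.15,\qquad 1\le k_p\le1.2,\qquad \sqrt2\le c\le k_d\le1.6 .
\]
In particular (\ref{omega}) holds, so the gains are contracting.

\emph{Step 2. Reduction to one inequality.} Fix $T$ and a coefficient path on $[0,T]$. Extend it to $\R$ by the values $(L_1I_n,L_2I_n,I_n)$ of $f_*$. For real $s\le t$, let $Y(s,t)$ solve (\ref{var}) with $Y(s,s)=(0,0,g)$. Put $U=KY$ and
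\[
G_j=L_jI_n-A_j,\qquad w_j=G_jY_j\quad(j=1,2),\qquad w_3=(\theta-I_n)U .
\]
With $w=w_1+w_2+w_3$, we have $\dot Y_2=L_1Y_1+L_2Y_2-U-w$.

In the rest of this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2$ of the region $\{(s,t):0\le t\le T,\ -\infty<s\le t\}$. All norms below are finite by contraction. The solution for $f_*$ is $Y^*(t-s)=(hg,\dot hg,\ddot hg)(t-s)$, where $h$ is the impulse response of $1/D$.

Apply (\ref{ric}) with $u=U+w$. Integrate over $t\ge\max(s,0)$ and then over $s\le T$. This gives
\begin{equation}\label{en}
\lambda\|Y_0\|_2^2+\|Y_1\|_2^2+\|U\|_2^2\le\sigma^2k_dT+\int_0^\infty W(Y^*(t))\,\dd t-2\langle w,U\rangle .
\end{equation}
By Lemma \ref{con}(i), it suffices to show that $\langle w,U\rangle\ge0$ for every coefficient path. The integrand has no fixed sign. We shall use the fact that $G_j$ depends on $t$ but not on $s$.

\emph{Step 3. Orthogonality.} Integration by parts in the equation for $h$ gives, on $[0,\infty)$,
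\begin{gather*}
\int h\dot h=\int\dot h\ddot h=0,\qquad \int h\ddot h=-\int\dot h^2,\\
\int\ddot h^2=a\int\dot h^2,\qquad k_i\int h^2=c\int\dot h^2 .
\end{gather*}
Put $\kappa_1=k_p$ and $\kappa_2=k_d-k_i/a$; both are at least $1$. Let $R_j=U-\kappa_jY_j$, and define $R_j^*$ in the same way from $Y^*$. Each of $R_j^*$ and $Y_j^*$ is $g$ times a scalar function of $t-s$. By the identities above, these two scalar functions are orthogonal. The ratio of their squared norms is
\[
ak_d^2+k_ic-2k_ik_d\le4\quad(j=1),\qquad (k_p^2+k_ic-k_i^2/a)/a\le4\quad(j=2).
\]
Integrating first in $s$, we obtain
\begin{equation}\label{orth}
\langle G_jY_j^*,R_j^*\rangle=0,\qquad \|G_j^\top R_j^*\|_2\le2\|G_j^\top Y_j^*\|_2 .
\end{equation}

Let a tilde denote the difference from the starred quantity. For each $s$, $\tilde Y_0$ is the response of $1/D$ to $-w(s,\cdot)$ from zero initial data, and $\tilde Y_1,\tilde Y_2$ are its derivatives. For real $\omega$,
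\[
|D(\mathrm i\omega)|^2=\omega^6+(2L_1+L_2^2)\omega^4+(1+L_1^2)\omega^2+k_i^2\ge\max\{k_i^2,\omega^2,\omega^4\}.
\]
By Plancherel's theorem, $\|k_i\tilde Y_0\|_2$, $\|\tilde Y_1\|_2$ and $\|\tilde Y_2\|_2$ are at most $\|w\|_2$. Hence $\|\tilde R_j\|_2\le3\|w\|_2$.

\emph{Step 4. The sign.} Since $\|A_j\|\le L_j$, both $|G_j\xi|^2$ and $|G_j^\top\xi|^2$ are at most $2L_j\xi^\top G_j\xi$ for all $\xi$. Put $N_j=(2L_j\langle w_j,Y_j\rangle)^{1/2}$. Then
\[
\|w_j\|_2\le N_j,\qquad \|G_j^\top Y_j^*\|_2\le N_j+2L_j\|w\|_2 .
\]
By (\ref{orth}),
\[
|\langle w_j,R_j\rangle|=|\langle w_j,\tilde R_j\rangle+\langle\tilde Y_j,G_j^\top R_j^*\rangle|\le5N_j\|w\|_2+4L_j\|w\|_2^2 .
\]
Consequently, for $j=1,2$,
\[
\langle w_j,U\rangle\ge\frac{N_j^2}{2L_j}-5N_j\|w\|_2-4L_j\|w\|_2^2\ge\frac{\|w_j\|_2^2}{4L_j}-29L_j\|w\|_2^2 .
\]
Also $\langle w_3,U\rangle\ge\|w_3\|_2^2/\bar b$, because $\theta-I_n$ is symmetric with spectrum in $[0,\bar b]$. Adding these bounds and using the Cauchy--Schwarz inequality, we get
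\[
\langle w,U\rangle\ge\Big(\frac1{4L+\bar b}-29L\Big)\|w\|_2^2\ge0,
\]
since $29L(4L+\bar b)\le\frac{29}{40}\cdot\frac{11}{10}<1$. This proves (\ref{saddle}).

For constant signals, Lemma \ref{con}(ii) gives $\E e(t)\to0$ under PID, while $\E|e|^2\ge\Var e$ for every input. The last assertion follows. \hfill$\square$

\section{Conclusions}
For scalar second-order plants with bounded Jacobians, additive noise and constant signals, no causal controller has a better guaranteed trade-off curve than PID. For multivariable plants, PID is exactly minimax optimal for the cost $J$ under condition (\ref{small}). We do not know whether (\ref{exact}) holds for all stabilizing gains without the damping condition, or whether PID remains minimax optimal for $n\ge2$ when the input weight is large. State-dependent diffusion is not covered here. Neither are measurement noise and input saturation, two problems raised in \cite{ZY}.

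\section{Appendix}
\textbf{Proof of Lemma \ref{lq}.}
Identity (\ref{ric}) follows by comparing coefficients, using $k_d^2=2k_p+2L_2k_d$ and $k_p^2-q=2L_1k_p+2ck_i$.

For the lower bound, assume that the average cost is finite, and subtract the means from $X$ and $u$. The centered variables start at zero and solve the linear system of the lemma with added noise $-g\,\dd B$. The variable $y=v-(L_2+1)x$ satisfies
\[
\dd y=[-y+(L_1-L_2-1)x-u]\,\dd t-g\,\dd B_t,
\]
so $\Av\E|y|^2<\infty$. Hence $\Av\E|W(X)|<\infty$; note that $W$ does not involve $z$ when $k_i=0$. Thus $\E W(X(T))/T\to0$ along some sequence $T\to\infty$. By It\^o's formula and (\ref{ric}), the expected cost on $[0,T]$ is at least $\sigma^2k_dT-\E W(X(T))$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{con}.}
(i) The Malliavin derivative of $X(t)$ at time $s\le t$ is $-Y(s,t)$. The claim is the Gaussian Poincar\'e inequality $\Var\xi\le\E\int|D_s\xi|^2\dd s$, a consequence of the Clark--Ocone formula \cite{Nu}.

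(ii) The set of permitted coefficients is convex. So the difference of two solutions driven by the same noise solves (\ref{var}) for some coefficient path. If the two plants differ, the difference of their drifts enters as an input. Comparing with the Gaussian solution for $f_*$, we see that all moments of $X(t)$ are bounded in time. The solutions started at time $-T$ from a fixed point therefore converge in every $L^k$ as $T\to\infty$. The limit is stationary and attracts all solutions exponentially. The same comparison bounds the distance between the stationary solutions for $f$ and $\hat f$ by $C\sup|f-\hat f|$. Finally, $\dot z=x$ gives $\E_\pi x=0$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{area}.}
Write $b=(x,v,-F)$ and $\tau=\sigma^2/2$, so that $\LL=b\cdot\nabla+\tau\partial_v^2$. Let $\alpha:\R^3\to\R^3$ be smooth, with all derivatives of polynomial growth. Define
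\begin{gather*}
\mathcal K\alpha=b\cdot\alpha+\tau\partial_v\alpha_3,\\
\rot\alpha=(\partial_z\alpha_2-\partial_x\alpha_1,\ \partial_z\alpha_3-\partial_v\alpha_1,\ \partial_x\alpha_3-\partial_v\alpha_2).
\end{gather*}
Thus $\rot\alpha$ lists the coefficients of the exterior derivative of the one-form $\alpha$.

\emph{Step 1.} Let $\phi(z,x,v)$ be the line integral of $\alpha$ along the polygon $0\to(z,0,0)\to(z,x,0)\to(z,x,v)$. The field $\alpha'=\alpha-\nabla\phi$ has $\alpha_3'=0$ and
\begin{align*}
\alpha_2'&=-\int_0^v(\rot\alpha)_3(z,x,s)\,\dd s,\\
\alpha_1'&=-\int_0^x(\rot\alpha)_1(z,s,0)\,\dd s-\int_0^v(\rot\alpha)_2(z,x,s)\,\dd s .
\end{align*}
Since $\mathcal K\nabla\phi=\LL\phi$ has $\pi$-mean zero,
\begin{equation}\label{gauge}
|\E_\pi\mathcal K\alpha|=|\E_\pi(x\alpha_1'+v\alpha_2')|\le2\,\E_\pi|X|^2\,\sup|\rot\alpha| .
\end{equation}

\emph{Step 2.} Let $\varphi_t$ be the stochastic flow of (\ref{cl}), and put
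\[
\alpha^t(X)=\E\big[\nabla\varphi_t(X)^\top\alpha(\varphi_t(X))\big],
\]
where $\nabla\varphi_t$ is the Jacobian matrix. The noise is additive, so the spatial derivatives of $\varphi_t$ have deterministic bounds on bounded time intervals. Hence $\alpha^t$ is smooth with derivatives of polynomial growth, locally uniformly in $t$. It satisfies the backward equation $\partial_t\alpha^t=\LL\alpha^t+(\nabla b)^\top\alpha^t$, with $\LL$ acting componentwise. Omitting the superscript $t$, we compute
\begin{align*}
\mathcal K\partial_t\alpha={}&b\cdot\LL\alpha+\alpha\cdot(\nabla b)b\\
&+\tau\big(\LL\partial_v\alpha_3+b_v\cdot\nabla\alpha_3+b_{vv}\cdot\alpha+b_v\cdot\partial_v\alpha\big),\\
\LL\mathcal K\alpha={}&b\cdot\LL\alpha+\alpha\cdot(\nabla b)b+\tau\big(\LL\partial_v\alpha_3+b_{vv}\cdot\alpha+2b_v\cdot\partial_v\alpha\big).
\end{align*}
Since $b_v=(0,1,-F_v)$, the difference is $\tau b_v\cdot(\nabla\alpha_3-\partial_v\alpha)=\tau(\rot\alpha)_3$. Therefore
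\begin{equation}\label{rate}
\frac{\dd}{\dd t}\E_\pi\mathcal K\alpha^t=\tau\,\E_\pi(\rot\alpha^t)_3 .
\end{equation}

\emph{Step 3.} For two solutions $Y,Y'$ of the variational equation, the vector of minors $(Y_0Y_1'-Y_1Y_0',\,Y_0Y_2'-Y_2Y_0',\,Y_1Y_2'-Y_2Y_1')$ solves the linear equation with matrix
\[
Q=\begin{bmatrix}0&1&0\\-F_x&-F_v&1\\F_z&0&-F_v\end{bmatrix}.
\]
Let $\Psi(t,s)$ be its transition matrix. System (\ref{adj}) is $\dot p=Q^\top p+\ell$, where $\ell=(\ell_1,0,\ell_3)$. The matrix $\Psi(t,s)^\top$ is a transition matrix of this system along a reversed path. So $\|\Psi(t,s)\|\le C\ee^{-\gamma(t-s)}$ with deterministic constants.

Take $\alpha=(\ell_1x,\ell_3v,0)$. Then $\mathcal K\alpha=\ell_1x^2+\ell_3v^2$ and $\rot\alpha=-\ell$. Exterior differentiation commutes with pullback, so $\rot\alpha^t=-\E\Psi(t,0)^\top\ell$. By (\ref{gauge}), $\E_\pi\mathcal K\alpha^t\to0$. Integrating (\ref{rate}), we obtain
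\[
\E_\pi(\ell_1x^2+\ell_3v^2)=\tau\int_0^\infty\E_\pi\big(\Psi(t,0)^\top\ell\big)_3\,\dd t .
\]
The solution in the lemma is $p(T-s)=\int_s^T\Psi(t,s)^\top\ell\,\dd t$. By stationarity $\E\Psi(t,s)=\E\Psi(t-s,0)$, and (\ref{id}) follows. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{pos}.}
The hypotheses are invariant under a change of time scale, so we may assume $k_p=k_d=2m$. They then read $L_1\le m$ and $L_2\le m-1$; in particular $m>1$. With $y=p_1-p_2$ and $w=mp_2$, system (\ref{pl}) becomes
\[
\dot y=\ell-y+(\beta_2-\beta_1)w,\qquad \dot w=m\big[y-(1+\beta_2+\beta_3)w\big],
\]
where, with $\bar\beta=2-2/m$,
\[
\beta_1=1-\frac{A_1}m\in[0,2],\qquad \beta_2=1-\frac{1+A_2}m\in[0,\bar\beta],\qquad \beta_3=2(\theta-1)\ge0 .
\]
For $\ell=0$, the derivative of $(y^2+w^2/m)/2$ is at most $-y^2+(1+\beta_2)(|yw|-w^2)$. This is uniformly negative definite, since $1\le1+\beta_2\le3$. Stability follows.

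Now let $\ell=1$ and $y(0)=w(0)=0$. Then $y>0$ for small $t>0$, and $w\ge0$ as long as $y\ge0$. Suppose that $y$ has a first positive zero $t_1$. We derive a contradiction.

\emph{Step 1. An upper bound for $w$.} Put $s_*=m^{-1/(m-1)}$ and $\bar w=1+\bar\beta s_*$. Define a concave $C^1$ function $H$ on $(-\infty,1+\bar\beta]$ by
\[
H(y)=\bar w\quad(y\le\bar w),\qquad H(1+\bar\beta s)=1+2(s-s^m)\quad(s_*\le s\le1).
\]
Its slope is $-\eta$ with $0\le\eta\le m$. On the graph $w=H(y)$,
\[
\dot w+\eta\dot y\le m(y-w)+\eta(1-y).
\]
The right side is nonpositive on the flat part and zero on the curved part. On the segment $y=1+\bar\beta$, $0\le w\le1$, we have $\dot y\le0$. So, as long as $w\ge0$, the solution cannot leave the convex set $\{y\le1+\bar\beta,\ w\le H(y)\}$. Thus $0\le w\le\bar w$ on $[0,t_1]$. Moreover, $s-s^m=\int_1^ms^k\ln(1/s)\,\dd k\le\int_1^m\dd k/(\ee k)$, so
\begin{equation}\label{wb}
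\bar w\le1+(2/\ee)\ln m .
\end{equation}

\emph{Step 2. A lower bound for $y(t_1)$.} Let
\[
\phi'=-\phi+m\psi,\qquad \psi'=-2\phi-m\psi,\qquad \phi(0)=1,\quad\psi(0)=0,
\]
and let $t_*\le\infty$ be the first zero of $\phi$. Up to $t_*$ we have $\psi\le0$. Evaluate $\phi,\psi$ at $t_1-t$. For $\max(0,t_1-t_*)\le t\le t_1$,
\[
\frac{\dd}{\dd t}(\phi y+\psi w)=\phi+(2+\beta_2-\beta_1)\phi w-m(\beta_2+\beta_3)\psi w\ge\phi .
\]
If $t_1\le t_*$, this gives $y(t_1)\ge\int_0^{t_1}\phi>0$, a contradiction. Otherwise $t_*<t_1$. Using $(\phi+\psi)'=-3\phi$, we then get
\begin{equation}\label{yb}
y(t_1)\ge\int_0^{t_*}\phi-\bar w|\psi(t_*)|=\tfrac13\big[1-(3\bar w-1)|\psi(t_*)|\big].
\end{equation}

\emph{Step 3. The bound is positive.} The function $\ee^{(1+m)t/2}\phi(t)$ solves $\chi''=\frac14[(m-1)^2-8m]\chi$ with $\chi(0)=1$ and $\chi'(0)=(m-1)/2>0$. So $t_*<\infty$ forces $m-1<\sqrt{8m}$. Put $\delta=\arcsin\big((m-1)/\sqrt{8m}\big)$ and $\nu=\sqrt{2m}\cos\delta$. Then
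\[
\phi=\ee^{-(1+m)t/2}\,\frac{\cos(\nu t-\delta)}{\cos\delta},\qquad \psi=-\frac2\nu\,\ee^{-(1+m)t/2}\sin\nu t,
\]
and $\nu t_*=\pi/2+\delta$. We have $(1+m)/(2\nu)\ge1/\sqrt2$ and $\delta\ge(m-1)/\sqrt{8m}\ge(\ln m)/\sqrt8$. Hence
\[
|\psi(t_*)|=\sqrt{2/m}\;\ee^{-(1+m)t_*/2}\le\sqrt2\,\ee^{-\pi/\sqrt8}\,m^{-3/4}.
\]
Put $\xi=\frac34\ln m$, use (\ref{wb}), and maximize over $\xi$. The maximum is at $\xi=1-\ee/4$, so
\[
(3\bar w-1)|\psi(t_*)|\le2\sqrt2\,\ee^{-\pi/\sqrt8}\Big(1+\frac{4\xi}{\ee}\Big)\ee^{-\xi}\le8\sqrt2\,\exp\Big(\frac{\ee}4-2-\frac\pi{\sqrt8}\Big).
\]
This is less than $1$, because $\ln(8\sqrt2)<2.427$ and $2+\pi/\sqrt8-\ee/4>2.431$. By (\ref{yb}), $y(t_1)>0$, a contradiction. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{As} K. J. \AA str\"om and T. H\"agglund. The future of PID control. \emph{Control Engineering Practice}, 9:1163--1175, 2001.
\bibitem{CP} S. S. L. Chang and T. K. C. Peng. Adaptive guaranteed cost control of systems with uncertain parameters. \emph{IEEE Trans. Automatic Control}, 17:474--483, 1972.
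\bibitem{DZ} G. Da Prato and J. Zabczyk. \emph{Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.
\bibitem{HS} B. Huang and S. L. Shah. \emph{Performance Assessment of Control Loops}. Springer, 1999.
\bibitem{Mu} J. S. Muldowney. Compound matrices and ordinary differential equations. \emph{Rocky Mountain J. Math.}, 20:857--872, 1990.
\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem{Pa} F. Paganini. Robust $H_2$ performance: guaranteeing margins for LQG regulators. Caltech technical report CDS 95-031, 1995.
\bibitem{QZ} B. Qu and C. Zhao. Theory and design of extended PID control for stochastic systems with structural uncertainties. arXiv:2512.02467, 2025.
\bibitem{SA} M. G. Safonov and M. Athans. Gain and phase margin for multiloop LQG regulators. \emph{IEEE Trans. Automatic Control}, 22:173--179, 1977.
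\bibitem{TN} S. Teitsworth and J. C. Neu. Stochastic line integrals and stream functions as metrics of irreversibility and heat transfer. arXiv:2203.11330, 2022.
\bibitem{ZZG} J. Zhang, C. Zhao and L. Guo. On PID control theory for nonaffine uncertain stochastic systems. \emph{J. Systems Science and Complexity}, doi:10.1007/s11424-022-1486-9.
\bibitem{Z26} C. Zhao. Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130, 2026.
\bibitem{ZG17} C. Zhao and L. Guo. PID controller design for second order nonlinear uncertain systems. \emph{Science China Information Sciences}, 60:022201, 2017.
\bibitem{ZG22} C. Zhao and L. Guo. Towards a theoretical foundation of PID control for uncertain nonlinear systems. \emph{Automatica}, 142:110360, 2022.
\bibitem{ZY} C. Zhao and S. Yuan. Tracking performance of PID for nonlinear stochastic systems. arXiv:2303.10537, 2023.
\bibitem{ZZG26} C. Zhao, J. Zhu and L. Guo. Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703, 2026.
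\bibitem{Zhu} J. Zhu, C. Zhao and L. Guo. Towards guaranteed optimal PID tuning for uncertain nonlinear systems. arXiv:2606.04787, 2026.
\end{thebibliography}
\end{document}
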